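# From Secrecy to Stealth: Correlated Noise in Binary Wiretap Channels with One Classical and One Qubit Output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariant preprocessing for a classical–quantum wiretap channel combines an outer distribution with sender noise, and both may be correlated across channel uses. We ask whether correlated noise helps when the outer distribution is uniform. For a binary input, a classical receiver and a qubit eavesdropper, we prove that it does not: the uniform-input bound is additive at every blocklength. If such a channel is covariant and Eve's two states differ, this bound is exactly the capacity for secret communication that Eve cannot distinguish from uniformly random input. The proof rests on an entropy inequality, obtained from a minimum principle, that replaces arbitrary quantum side information about a bit by classical side information. With the receivers exchanged, the inequality gives exact private capacities beyond degradability. For pure states of overlap $c\in(0,1)$ at Bob and an erasure channel to Eve, the capacity is single-letter when the erasure probability is at least $c^2$. Below that value, it strictly exceeds the single-use private information whenever the latter is positive. Finally, we show that additivity of the uniform-input bound fails for a $\mathbb Z_d$-covariant channel with a classical receiver and a qubit eavesdropper, for every $d\ge3$.

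## I. Introduction

In a classical–quantum (cq) wiretap channel, Alice's input symbol determines one quantum state for the receiver, Bob, and one for the eavesdropper, Eve. The private capacity is the largest value of $I(V;B^n)-I(V;E^n)$ per use, in the limit of many uses [1, 2]. One use suffices when both outputs are classical [3]. Tikku, Berta and Renes showed that a single qubit output destroys this property [4]. Their first example has pure states at Bob and an erasure channel to Eve. Their second, based on [5], is the *hybrid binary channel*, with a binary symmetric channel to Bob and pure states at Eve.

For channels covariant under a finite group $G$, Hayashi and Salek [6] study the encoders $X^n=VZ$, where the outer variable $V$ and the noise $Z$ are independent elements of $G^n$. Let $\Delta_n(P)=H(B^n)-H(E^n)$ for the input distribution $P$, and let $P_{\rm u}$ be uniform. A uniform $V$ and the best noise give the *uniform-input bound*

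$$U_n:=\Delta_n(P_{\rm u})-\min_P\Delta_n(P),\tag{1}$$

and the rate $U_n/n$ is achievable. For the hybrid binary channel, they find numerically that correlated noise improves on noisy repetition. In their encoders, however, the outer distribution is also correlated. This leaves the question of whether correlated noise helps on its own, that is, whether $U_n$ can exceed $nU_1$.

We show that $U_n=nU_1$ when the input is binary, Bob is classical and Eve holds a qubit. More generally, for these channels no encoder with a product input marginal beats the single-use private information. We also treat some eavesdroppers of higher dimension.

This additivity has an operational meaning. Hou and Kramer determined the secrecy capacity of classical channels under a stealth requirement, which asks that Eve's output resemble the output of an i.i.d. input [7]. For the channels above, with distinct states at Eve, we prove that the stealth capacity has a single-letter formula, although the private information can be nonadditive. For the hybrid binary channel and a uniform reference input, it equals $U_1$. On the parameter line of [4], the threshold of about $12.41\%$ for bitwise noisy preprocessing [8] is therefore the exact threshold for stealthy secret communication.

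We then exchange the receivers. The first example of [4] has overlap $c$ and erasure probability $(1-c)^2$. It was shown there to be additive in the degradable range $c\le0.3819\ldots$ and nonadditive near $\hat c\approx0.5424$. We prove that it is additive for all $c\le1/2$ and nonadditive throughout $1/2<c<\hat c$. Here correlated noise does help on its own.

Our converses begin with the usual telescoping of $H(B^n)-H(E^n)$ [3, 9], which produces entropies conditioned on a quantum system. Complete channel orders handle this system by requiring a comparison for every quantum reference [10, 11]. Such comparisons can fail, as in a recent attempt to bound the *maximum* of a similar entropy difference [12]. Quantum conditioning is also the obstacle in quantum information combining [13]. Frenkel's integral formula [14] associates with two quantum states a classical pair with the same relative entropies; see also [15, 16]. This removes the quantum conditioning when the output is classical. Our main technical result is that, for a qubit output, the same replacement can only increase the conditional entropy.

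Section II proves this inequality. Sections III–IV derive additivity and the stealth capacity. Section V treats the two examples, and Section VI shows that the binary input is needed.

## II. Classical replacement of quantum side information

### A. Notation

Hilbert spaces are finite-dimensional and logarithms are natural. We put $\eta(t)=-t\log t$ and $h(t)=\eta(t)+\eta(1-t)$. For every $A\ge0$, normalized or not, $H(A)=\operatorname{Tr}\eta(A)$. The positive and negative parts of a Hermitian operator are denoted by $(\cdot)_\pm\ge0$.

A binary cq channel is a pair of states $W=(W_0,W_1)$, and $\overline W(x):=(1-x)W_0+xW_1$. It is *classical* if $W_0$ and $W_1$ commute.

**Definition II.1 (Rank-one type).** A binary cq channel is of *rank-one type* if, on the joint support of its states, there is a common block decomposition $W_b=\bigoplus_kW_{b,k}$ such that the real span of each pair $W_{0,k},W_{1,k}$ contains an operator of rank one.

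Classical channels are of rank-one type. So is every binary channel with a qubit output, because the line through two distinct points of the Bloch ball meets the sphere. The class also contains flagged mixtures of qubit channels, and all binary channels, in any dimension, for which one of the two states is pure.

### B. The posterior measure

Throughout this section, fix a state

$$\rho_{XR}=|0\rangle\langle0|\otimes A_0+|1\rangle\langle1|\otimes A_1$$

of a bit $X$ and a quantum system $R$. The following lemma is a consequence of Frenkel's formula. When $R$ is classical, $\mu$ is the distribution of the posterior probability that $X=1$.

**Lemma II.2 (Posterior measure).** There are a probability measure $\mu$ on $[0,1]$ with mean $\operatorname{Tr}A_1$ and real numbers $\ell_0,\ell_1$ with $\ell_0+\ell_1=H(R)$ such that, for all $c_0,c_1\ge0$,

$$H(c_0A_0+c_1A_1)=\int\eta\bigl(c_0(1-x)+c_1x\bigr)\,d\mu(x)+\ell_0c_0+\ell_1c_1.\tag{2}$$

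*Proof.* The function $g(u)=\operatorname{Tr}\bigl(A_1-u(A_0+A_1)\bigr)_+$ is convex. It equals $\operatorname{Tr}A_1-u$ for $u\le0$ and vanishes for $u\ge1$. Hence $\mu:=g''$ is a probability measure on $[0,1]$ with mean $\operatorname{Tr}A_1$, and $g(u)=\int(x-u)_+\,d\mu$. By scaling and the identity $\operatorname{Tr}K=\operatorname{Tr}K_+-\operatorname{Tr}K_-$,

$$\operatorname{Tr}(c_0A_0+c_1A_1)_\pm=\int\bigl(c_0(1-x)+c_1x\bigr)_\pm\,d\mu\qquad(c_0,c_1\in\mathbb R).\tag{3}$$

Frenkel's formula [14] states that, for $\rho,\sigma\ge0$,

$$D(\rho\|\sigma):=\operatorname{Tr}\rho(\log\rho-\log\sigma)=\operatorname{Tr}(\rho-\sigma)+\int_{-\infty}^{\infty}\frac{\operatorname{Tr}\bigl((1-t)\rho+t\sigma\bigr)_-}{|t|(t-1)^2}\,dt.$$

Let $\Sigma=c_0A_0+c_1A_1$ with $c_0,c_1\ge0$. By (3) and Tonelli's theorem, the quantity

$$D(c_0A_0\|\Sigma)+D(c_1A_1\|\Sigma)=H(\Sigma)-H(c_0A_0)-H(c_1A_1)$$

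is the $\mu$-average of the same expression with $(A_0,A_1)$ replaced by the scalars $(1-x,x)$. Since $H(cA)=cH(A)+\eta(c)\operatorname{Tr}A$, this gives (2) with

$$\ell_0=H(A_0)-\int\eta(1-x)\,d\mu,\qquad\ell_1=H(A_1)-\int\eta(x)\,d\mu.$$

Setting $c_0=c_1=1$ gives $\ell_0+\ell_1=H(R)$. ∎

### C. A differential inequality

For $m\in[0,\infty)^d$, let $v_m=(\sqrt{m_1},\dots,\sqrt{m_d})^{T}$ and $|m|=\sum_jm_j$. On the open orthant, define

$$\mathcal L:=\sum_{j=1}^dm_j\frac{\partial^2}{\partial m_j^2}.$$

**Lemma II.3.** Let $A,A'\ge0$ act on the same space, and let $Y=\operatorname{diag}(y_1,\dots,y_d)\ge0$ with $y_1=0$. The function

$$S(m):=H\bigl(A\otimes v_mv_m^\dagger+A'\otimes Y\bigr)$$

is concave on $[0,\infty)^d$. On $(0,\infty)^d$ it is twice continuously differentiable and satisfies

$$\mathcal LS\ge-\operatorname{Tr}A,\tag{4}$$

with equality if $A$ and $A'$ commute.

*Proof.* Write $\rho$ for the argument of $H$. Applying an elementary integral to each eigenvalue gives

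$$H(\rho)=\int_0^\infty\Bigl[\log\det\Bigl(I+\frac\rho t\Bigr)-\frac{\operatorname{Tr}\rho}{1+t}\Bigr]dt-\operatorname{Tr}\rho.\tag{5}$$

For $t>0$, put

$$K_j=(t+y_jA')^{-1},\qquad K=\sum_jm_jK_j,\qquad T=A^{1/2}\bigl(I+A^{1/2}KA^{1/2}\bigr)^{-1}A^{1/2}.$$

Sylvester's determinant identity yields

$$\det(t+\rho)=\det(t+A'\otimes Y)\,\det\bigl(I+A^{1/2}KA^{1/2}\bigr).$$

The first factor does not depend on $m$. With $\partial_j=\partial/\partial m_j$, we obtain

$$\partial_j\log\det(t+\rho)=\operatorname{Tr}TK_j,\qquad\partial_jT=-TK_jT,\qquad\partial_tT=T\Bigl(\sum_jm_jK_j^2\Bigr)T.\tag{6}$$

Since $y_1=0$, we have $K\ge(m_1/t)I$, and therefore $\|T\|\le\min\{\|A\|,t/m_1\}$. Also $\|K_j\|\le1/t$. As $t\to\infty$, we have $T=A+O(t^{-1})$ and $K_j=t^{-1}I+O(t^{-2})$. The first two $m$-derivatives of the integrand in (5) are thus $O(\min\{1,t^{-2}\})$, locally uniformly on the open orthant. Differentiation under the integral gives

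$$\partial_i\partial_jS=-\int_0^\infty\operatorname{Tr}(TK_iTK_j)\,dt.$$

This matrix is negative semidefinite because $T\ge0$. Concavity extends to the closed orthant by continuity.

Finally, $\operatorname{Tr}(TK_jTK_j)=\operatorname{Tr}(T^2K_j^2)-\frac12\|[T,K_j]\|_2^2$. The last identity in (6) therefore gives

$$\mathcal LS=-\int_0^\infty\partial_t\operatorname{Tr}T\,dt+\frac12\sum_jm_j\int_0^\infty\|[T,K_j]\|_2^2\,dt.$$

The first integral equals $\operatorname{Tr}A$, since $T\to0$ as $t\to0$ and $T\to A$ as $t\to\infty$. The remaining terms are nonnegative, and they vanish if $A$ and $A'$ commute. ∎

### D. The replacement inequality

**Theorem II.4 (Classical replacement).** Send $X$ through a binary cq channel $W$ with output $Q$, so that $\rho_{RQ}=A_0\otimes W_0+A_1\otimes W_1$. If $W$ is of rank-one type, then

$$H(Q|R)\le\int H\bigl(\overline W(x)\bigr)\,d\mu(x).\tag{7}$$

Equality holds if $W$ is classical. The measure $\mu$ is that of Lemma II.2 and does not depend on $W$.

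*Proof.* For $\sigma_0,\sigma_1\ge0$, define

$$\Gamma(\sigma_0,\sigma_1)=\int H\bigl((1-x)\sigma_0+x\sigma_1\bigr)\,d\mu+\sum_b\ell_b\operatorname{Tr}\sigma_b-H\Bigl(\sum_bA_b\otimes\sigma_b\Bigr).$$

Inequality (7) says that $\Gamma(W_0,W_1)\ge0$. The function $\Gamma$ is continuous, invariant under simultaneous unitary conjugation, and additive under direct sums. It is homogeneous of degree one because $\mu$ has mean $\operatorname{Tr}A_1$. By (2) it vanishes on scalars, and hence on all commuting pairs. This proves the equality statement.

It remains to show that $\Gamma\ge0$ for every pair on $\mathbb C^d$ whose real span contains a rank-one operator $vv^\dagger$. We use induction on $d$. The case $d=1$ is settled, and we may assume that the pair is linearly independent.

*Normal form.* The positive semidefinite operators in the span form a closed two-dimensional cone. One extreme ray is spanned by $vv^\dagger$. Let $Y$ span the other. Then $Y$ is singular, since otherwise $Y-\delta vv^\dagger\ge0$ for small $\delta>0$. We can write $\sigma_b=\alpha_bvv^\dagger+\beta_bY$, where the coefficients are nonnegative and form an invertible matrix.

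Choose an eigenbasis of $Y$ in which $y_1=0$ and $v$ has nonnegative entries. It suffices to prove that

$$F(m):=\Gamma\bigl(\alpha_0v_mv_m^\dagger+\beta_0Y,\ \alpha_1v_mv_m^\dagger+\beta_1Y\bigr)$$

is nonnegative on $[0,\infty)^d$.

*Interior.* Apply Lemma II.3 with $A=\sum_b\alpha_bA_b$ and $A'=\sum_b\beta_bA_b$. Apply its equality case with the scalars $a(x)=\alpha_0(1-x)+\alpha_1x$ and $a'(x)=\beta_0(1-x)+\beta_1x$. The derivative bounds in its proof are uniform in $x$, and the terms containing $\ell_b$ are affine in $m$. Hence

$$\mathcal LF\le-\int a(x)\,d\mu+\operatorname{Tr}A=0\qquad\text{on }(0,\infty)^d.$$

*Boundary.* If $m_j=0$, the $j$th coordinate splits off as a scalar block. The remaining pair has dimension $d-1$, and it either commutes or has a rank-one operator in its span. By induction, $F(m)\ge0$.

*Infinity.* By homogeneity, $F(m)/|m|$ is the value of $\Gamma$ at the pair $\alpha_buu^\dagger+\beta_bY/|m|$, where $u$ is a unit vector. This pair is within $O(1/|m|)$ of a commuting pair. Uniform continuity on bounded sets gives $F(m)=o(|m|)$ as $|m|\to\infty$.

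For $\delta>0$, let $F_\delta=F+\delta\bigl(|m|+\sqrt{m_1}\bigr)$. This function tends to $+\infty$ as $|m|\to\infty$, so it attains its minimum. At an interior minimum we would have $\mathcal LF_\delta\ge0$, whereas $\mathcal LF_\delta\le-\delta/(4\sqrt{m_1})<0$. The minimum thus lies on the boundary and is nonnegative. Letting $\delta\downarrow0$ completes the induction. ∎

## III. Additivity of the uniform-input bound

Let $(W^B,W^E)$ be a cq wiretap channel. Every distribution $P_{VX^n}$ satisfies

$$I(V;B^n)-I(V;E^n)=\Delta_n(P_{X^n})-\sum_vP_V(v)\,\Delta_n(P_{X^n|V=v}).\tag{8}$$

We write $C^{(n)}$ for the supremum of (8). The private capacity is $C=\sup_nC^{(n)}/n$ [1, 2].

For a binary input, put $\Delta(x)=H(\overline W{}^B(x))-H(\overline W{}^E(x))$. Denote its lower convex and upper concave envelopes by $\Delta^{\rm vex}$ and $\Delta^{\rm cav}$. Then $C^{(1)}=\max_x[\Delta(x)-\Delta^{\rm vex}(x)]$ [6, Lemma III.1].

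**Theorem III.1 (One-sided additivity).** Let the input be binary, let $P$ be any distribution on $\{0,1\}^n$, and put $x_i=P(X_i=1)$.

(a) If $W^B$ is classical and $W^E$ is of rank-one type, then $\Delta_n(P)\ge\sum_i\Delta^{\rm vex}(x_i)$.

(b) If $W^E$ is classical and $W^B$ is of rank-one type, then $\Delta_n(P)\le\sum_i\Delta^{\rm cav}(x_i)$.

*Proof.* Let $R_i=B_1\cdots B_{i-1}E_{i+1}\cdots E_n$. Telescoping gives

$$\Delta_n(P)=\sum_{i=1}^n\bigl[H(B_i|R_i)-H(E_i|R_i)\bigr].\tag{9}$$

Given $X_i$, either output at position $i$ is in a product state with $R_i$. Theorem II.4 therefore applies to both conditional entropies, with the same measure $\mu_i$ of mean $x_i$. In case (a), it gives an equality for Bob and an upper bound for Eve. By Jensen's inequality,

$$H(B_i|R_i)-H(E_i|R_i)\ge\int\Delta\,d\mu_i\ge\Delta^{\rm vex}(x_i).$$

Exchanging the receivers gives (b). ∎

Let $\mathcal T(E^n)=\sum_iH(E_i)-H(E^n)$ be the total correlation of Eve's average state, and define $\mathcal T(B^n)$ likewise.

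**Corollary III.2.** Let the input be binary, $W^B$ classical and $W^E$ of rank-one type. Then $U_n=nU_1$ for all $n$. Moreover, every $P_{VX^n}$ satisfies

$$I(V;B^n)-I(V;E^n)\le nC^{(1)}+\mathcal T(E^n)-\mathcal T(B^n).\tag{10}$$

*Proof.* Theorem III.1(a) gives $\min\Delta_n\ge n\min\Delta$, and a product distribution attains this value. Since $\Delta_n(P_{\rm u})=n\Delta(1/2)$, the first claim follows.

For the second, apply the theorem to each conditional distribution in (8). By convexity of $\Delta^{\rm vex}$, the right side of (8) is at most $\Delta_n(P_{X^n})-\sum_i\Delta^{\rm vex}(x_i)$. Now substitute $\Delta_n(P_{X^n})=\sum_i\Delta(x_i)+\mathcal T(E^n)-\mathcal T(B^n)$. ∎

For these channels, any gain over single-use preprocessing must therefore appear as correlation in Eve's average state. In particular, a product input marginal gives no gain, however strongly the noise is correlated.

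## IV. Operational meaning of the uniform-input bound

### A. Stealthy codes

Fix a reference input distribution $P_0$, and let $\omega$ be the resulting state of Eve. A code of length $N$ encodes a uniform message $M$ stochastically, with no key shared between Alice and Bob. A rate is *stealthily achievable* if, along a sequence of codes of that asymptotic rate, Bob's average error and

$$\delta_N:=\bigl\|\rho_{ME^N}-\rho_M\otimes\omega^{\otimes N}\bigr\|_1$$

both tend to zero. Eve then learns neither the message nor whether a code is in use. This is the trace-distance form of the criterion in [7]. We denote the supremum of these rates by $C_{\rm st}(P_0)$.

### B. Achievability

The direct part is the standard random-coding argument of [1, 2].

**Lemma IV.1.** For any cq wiretap channel and any $P_{VX^n}$ with input marginal $P_0^{\otimes n}$,

$$C_{\rm st}(P_0)\ge\frac1n\bigl[I(V;B^n)-I(V;E^n)\bigr].$$

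*Proof.* Regard $n$ uses, preceded by $P_{X^n|V}$, as one channel with input $V$. Draw codewords i.i.d. from $P_V$, indexed by a message of rate $R$ and a private random index of rate $R'$. If $R+R'<I(V;B^n)$, the expected decoding error vanishes [17]. If $R'>I(V;E^n)$, quantum soft covering [18] shows that Eve's state for each message approaches the corresponding tensor power of $\omega$ in expected trace distance. Some codebook therefore makes the sum of the error and $\delta_N$ vanish. Leftover channel uses are filled with independent samples from $P_0$. ∎

For a channel with input alphabet $G$ that is covariant under translation, the encoder behind (1) has a uniform input marginal and private information $U_n$ [6, Theorem IV.1]. Hence

$$C\ge C_{\rm st}(P_{\rm u})\ge U_n/n\qquad\text{for all }n.\tag{11}$$

### C. The stealth capacity

**Theorem IV.2 (Single-letter stealth capacity).** Let the input be binary, $W^B$ classical, and $W^E$ of rank-one type with $W^E_0\ne W^E_1$. For every $x_0\in[0,1]$,

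$$C_{\rm st}(\operatorname{Bern}(x_0))=\Delta(x_0)-\Delta^{\rm vex}(x_0).\tag{12}$$

Consequently, $C^{(1)}=\max_{P_0}C_{\rm st}(P_0)$. If the channel is also $\mathbb Z_2$-covariant, then $C_{\rm st}(P_{\rm u})=U_1$.

*Proof.* Achievability follows from Lemma IV.1 with $n=1$, using a two-point decomposition that attains $\Delta^{\rm vex}(x_0)$.

For the converse, let $P_m$ be the input distribution for message $m$, and put $x_i=\Pr(X_i=1)$. Taking single-site marginals in the definition of $\delta_N$ gives

$$|x_i-x_0|\,\|W_1^E-W_0^E\|_1\le\delta_N.$$

Thus $x_i\to x_0$ uniformly in $i$. Averaging the continuity bound $|H(\rho)-H(\sigma)|\le\frac12\|\rho-\sigma\|_1\log\dim+\log2$ over the messages gives $H(E^N|M)\ge NH(\omega)-o(N)$. Subadditivity, Theorem III.1(a) and convexity of $\Delta^{\rm vex}$ now yield

$$\begin{aligned}I(M;B^N)&=H(B^N)-\mathbb E_M\,\Delta_N(P_M)-H(E^N|M)\\&\le\sum_{i=1}^N\Bigl[H\bigl(\overline W{}^B(x_i)\bigr)-\Delta^{\rm vex}(x_i)-H(\omega)\Bigr]+o(N)\\&=N\bigl[\Delta(x_0)-\Delta^{\rm vex}(x_0)\bigr]+o(N).\end{aligned}$$

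The last step uses continuity of the entropy and of $\Delta^{\rm vex}$. Fano's inequality proves (12).

Under $\mathbb Z_2$ covariance, $\Delta$ is symmetric about $1/2$, so $\Delta^{\rm vex}(1/2)=\min\Delta$. ∎

## V. Examples

### A. Two pure states

Consider pure states $\psi_0,\psi_1$ with overlap of magnitude $c\in(0,1)$, and put $s=\sqrt{1-c^2}$. In this section we use the variable $z=1-2x$. The entropy of $(1-x)\psi_0+x\psi_1$ and its derivative are

$$e(z)=h\Bigl(\frac{1+r}2\Bigr),\qquad e'(z)=-s^2z\,\frac{\operatorname{atanh}r}{r},\qquad r=\sqrt{c^2+s^2z^2}.\tag{13}$$

Define the decreasing function

$$J(c):=(1-c^2)\frac{\operatorname{atanh}c}{c}=1-\sum_{j\ge1}\frac{2c^{2j}}{4j^2-1}.$$

**Lemma V.1.** For $|z|<1$, we have $-e''(z)=\sum_{k\ge1}\gamma_kz^{2k-2}$. The sequence $\gamma_k$ is nonincreasing, with $\gamma_1=J(c)$, $\gamma_k\ge J(c)^k$ and $\gamma_k\to s^2$.

*Proof.* Apply Lemma II.2 to $A_b=\psi_b/2$ with $(c_0,c_1)=(1+z,1-z)$. Up to an affine function, $e(z)=\mathbb E\,\eta(1+z\theta)$ for a random variable $\theta\in[-1,1]$. Since $e$ is even, the expansion holds with $\gamma_k=\mathbb E\,\theta^{2k}$. These moments are nonincreasing, and $\gamma_k\ge\gamma_1^k$ by Jensen's inequality. Equation (13) gives $\gamma_1=J(c)$.

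Comparing the series of $-e'(z)$ and $\operatorname{atanh}z$ shows that their ratio tends to $\lim_k\gamma_k$ as $z\uparrow1$. By (13) and $1-r^2=s^2(1-z^2)$, this ratio tends to $s^2$. ∎

### B. The hybrid binary channel

Let Bob's channel be binary symmetric with crossover probability $q$, and let Eve's states be pure with overlap $c=1-2q'$, where $0<q'<1/2$. Put $a=1-2q$.

**Corollary V.2.** The hybrid binary channel has

$$C_{\rm st}(P_{\rm u})=\log2-h(q')-\min_{0\le z\le1}\Bigl[h\Bigl(\frac{1+az}{2}\Bigr)-e(z)\Bigr].$$

This is positive if and only if $a^2>J(c)$. If $a^2\le J(c)$, then $C_{\rm st}(P_0)=0$ for every $P_0$.

*Proof.* The formula is Theorem IV.2. By Lemma V.1,

$$\frac{d^2\Delta}{dz^2}=\sum_{k\ge1}(\gamma_k-a^{2k})z^{2k-2}.$$

If $a^2>J(c)$, this is negative at $z=0$, so the uniform input does not minimize $\Delta$. Otherwise all coefficients are nonnegative, so $\Delta$ is convex and (12) vanishes. ∎

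On the line $q=q'=p$, the condition becomes $p<\hat p\approx0.12412$, the single-use threshold found in [4]. Corollary V.2 shows that no stealthy code, of any blocklength, has a positive asymptotic rate beyond it. By contrast, the private capacity is proved positive at $p=0.1242$ in [6], and is numerically positive up to $p\approx0.129$ [5].

### C. Pure states to Bob and a classical eavesdropper

We now let Bob receive $\psi_0$ or $\psi_1$, and we impose no stealth requirement.

**Theorem V.3.** Let Bob's two states be pure with overlap $c\in(0,1)$. Let Eve's channel be classical, with $I(X;E)\le(1-c^2)H(X)$ for every input distribution. Then

$$C=C^{(1)}=\max_{P_X}\bigl[I(X;B)-I(X;E)\bigr].$$

*Proof.* Consider any state $\rho_{XR}$ as in Section II. In Lemma II.3, take $A=A_0$, $A'=A_1$ and $Y=\operatorname{diag}(0,1)$. Then

$$S(s^2,c^2)=H(BR),\qquad S(1,0)=H(XR),\qquad S(0,1)=H(R).$$

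Concavity gives $H(B|R)\ge s^2H(X|R)$. (This is a form of entropy contraction under qubit dephasing, for which we claim no novelty.) The equality case of Theorem II.4, applied to Eve's channel and to the noiseless channel, gives

$$H(E|R)-H(E|X)=\int I(X;E)_{\operatorname{Bern}(x)}\,d\mu\le s^2\int h\,d\mu=s^2H(X|R).$$

Combining these bounds with (9), we find that for every $P$,

$$\Lambda_n(P):=I(X^n;B^n)-I(X^n;E^n)=\Delta_n(P)+\sum_iH(E_i|X_i)\ge0.$$

Each $H(E_i|X_i)$ is affine in $x_i$. Hence Theorem III.1(b) gives $\Lambda_n(P)\le n\max\Lambda_1$, and (8) remains true with $\Lambda_n$ in place of $\Delta_n$. It follows that $C^{(n)}\le n\max\Lambda_1$. The choice $V=X$ attains this rate in one use. ∎

### D. The erasure eavesdropper

For an erasure channel, the hypothesis of Theorem V.3 is sharp.

**Theorem V.4 (Onset of nonadditivity).** Let Bob's two states be pure with overlap $c\in(0,1)$, and let Eve's channel erase the input with probability $\varepsilon$.

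(a) If $\varepsilon\ge c^2$, then $C=C^{(1)}=h\bigl(\frac{1+c}2\bigr)-(1-\varepsilon)\log2$.

(b) If $1-J(c)<\varepsilon<c^2$, then $C\ge U_n/n>U_1=C^{(1)}>0$ for all sufficiently large $n$.

(c) If $\varepsilon\le1-J(c)$, then $C^{(1)}=0$.

Thus, whenever $C^{(1)}>0$, we have $C=C^{(1)}$ if and only if $\varepsilon\ge c^2$.

*Proof.* Up to a constant, $\Delta$ equals the even function $\Lambda(z)=e(z)-(1-\varepsilon)h\bigl(\frac{1+z}2\bigr)$, and

$$\Lambda''(z)=\sum_{k\ge1}(1-\varepsilon-\gamma_k)z^{2k-2}.$$

In case (a), Theorem V.3 applies. Moreover, $\Lambda$ is concave by Lemma V.1, so its maximum is at $z=0$. In case (c), $\Lambda$ is convex, so $C^{(1)}=0$.

In case (b), the function

$$(1-z^2)\Lambda''(z)=1-\varepsilon-\gamma_1+\sum_{k\ge1}(\gamma_k-\gamma_{k+1})z^{2k}$$

increases on $[0,1)$ from $1-\varepsilon-J(c)<0$ to $c^2-\varepsilon>0$. In particular, $\Lambda'(z)\to+\infty$ as $z\uparrow1$. There is therefore a $z_*\in(0,1)$ such that $\Lambda$ decreases strictly on $[0,z_*]$ and is increasing and convex on $[z_*,1]$. Its convex envelope is constant on $[-z_*,z_*]$ and equals $\Lambda$ elsewhere. Hence $C^{(1)}=\Lambda(0)-\Lambda(z_*)=U_1>0$.

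To improve on this value, we mix the two optimal product noises. Put $x_*=(1-z_*)/2$, and let a uniform bit $L$ select one component of

$$P=\tfrac12\operatorname{Bern}(x_*)^{\otimes n}+\tfrac12\operatorname{Bern}(1-x_*)^{\otimes n}.$$

By (8), $\Delta_n(P)=n\min\Delta+I(L;B^n)-I(L;E^n)$. Therefore

$$U_n-nU_1\ge H(L|B^n)-H(L|E^n).\tag{14}$$

We compare the decay rates of these two terms. Write $z=z_*$, and let $r$ be as in (13).

For Eve, the inequality $h(t)\le2\sqrt{t(1-t)}$ gives $H(L|E^n)\le F_E^{\,n}$, where the Bhattacharyya coefficient $F_E=\varepsilon+(1-\varepsilon)\sqrt{1-z^2}$ satisfies

$$1-F_E=\frac{(1-\varepsilon)z^2}{1+\sqrt{1-z^2}}.$$

For Bob, $H(L|B^n)$ is at least the conditional min-entropy, and hence at least the minimum error probability $p_n$ for guessing $L$. His conditional states are $\rho_\pm^{\otimes n}$, where $\rho_\pm$ have Bloch vectors $(\pm sz,0,c)$. The Chernoff lower bound [19] states that

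$$\liminf_np_n^{1/n}\ge F_B:=\min_{0\le t\le1}\operatorname{Tr}\rho_+^t\rho_-^{1-t}.$$

By convexity and symmetry, the minimum is at $t=1/2$. The qubit identity $\sqrt\rho=(\rho+\sqrt{\det\rho}\,I)/(1+2\sqrt{\det\rho})^{1/2}$ then gives

$$1-F_B=\tfrac12\bigl\|\sqrt{\rho_+}-\sqrt{\rho_-}\bigr\|_2^2=\frac{s^2z^2}{1+\sqrt{1-r^2}}.$$

The condition $\Lambda'(z)=0$ reads $(1-\varepsilon)\operatorname{atanh}(z)/z=s^2\operatorname{atanh}(r)/r$. Consequently,

$$\frac{1-F_E}{1-F_B}=\frac{\varphi(r)}{\varphi(z)},\qquad\varphi(y):=\bigl(1+\sqrt{1-y^2}\bigr)\frac{\operatorname{atanh}y}{y}.$$

The function $\varphi$ is strictly increasing, since $\varphi(\tanh u)=u\coth(u/2)$. Also $r^2-z^2=c^2(1-z^2)>0$. Thus $F_E<F_B$, and the right side of (14) is positive for all large $n$. Together with (11), this proves (b). ∎

Degradability of this channel requires $\varepsilon\ge c$ [4], so (a) determines the capacity on the nondegradable range $c^2\le\varepsilon<c$. On the line $\varepsilon=(1-c)^2$ of [4], case (a) is $c\le1/2$ and case (b) is $1/2<c<\hat c$, where $\hat c\approx0.5424$ solves $c(2-c)=J(c)$. Part (b) also shows that Corollary III.2 fails if Bob is allowed a qubit output.

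## VI. An explicit nonadditivity witness for larger cyclic groups

We finally keep a classical Bob and a pure qubit Eve, but enlarge the input. Let $G=\mathbb Z_d$ and $\zeta=e^{2\pi i/d}$, and define

$$W^B(y|g)=\frac{1+2b\operatorname{Re}\zeta^{y-g}}{d},\qquad|\psi^E_g\rangle=\sqrt{1-\lambda}\,|0\rangle+\zeta^g\sqrt\lambda\,|1\rangle\qquad(g,y\in\mathbb Z_d).$$

**Theorem VI.1.** For every $d\ge3$, the channel with $\lambda=10^{-4}$ and $b=0.021$ has $U_1=0<U_2$. In particular, $C_{\rm st}(P_{\rm u})>U_1$.

*Proof.* Put $\nu=\lambda(1-\lambda)$ and $\kappa=(1-2\lambda)^{-1}\log\frac{1-\lambda}{\lambda}$. Since $9.2<\kappa<9.3$, we have

$$2b^2=8.82\times10^{-4}<\nu\kappa,\qquad b^4>1.9\times10^{-7}>2\nu^2\kappa.\tag{15}$$

For one use, let $\hat P=\sum_gP(g)\zeta^g$. Relative to the uniform input, Bob's entropy drops by the relative entropy of his output to the uniform distribution. This is at most the $\chi^2$ divergence, which equals $2b^2|\hat P|^2$.

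Eve's Bloch vector has squared length $r^2=(1-2\lambda)^2+4\nu|\hat P|^2$. The function

$$\log2-h\Bigl(\frac{1+r}2\Bigr)=\sum_{k\ge1}\frac{r^{2k}}{2k(2k-1)}$$

is convex in $r^2$, with slope $\kappa/4$ at $r=1-2\lambda$. Her entropy therefore drops by at least $\nu\kappa|\hat P|^2$. By (15), the uniform input minimizes the entropy difference, so $U_1=0$.

For two uses, take $P_\xi(g_1,g_2)=d^{-2}\bigl(1+2\xi\operatorname{Re}\zeta^{g_1+g_2}\bigr)$ with small $\xi>0$. Bob's output distribution is $P_{b^2\xi}$, so his entropy drops by $b^4\xi^2+o(\xi^2)$.

Because $d\ge3$, Eve's state acquires only one pair of off-diagonal entries. They equal $\nu\xi$ and connect $|00\rangle$ with $|11\rangle$. The eigenvalues $(1-\lambda)^2$ and $\lambda^2$ shift by $\pm\nu^2\xi^2/(1-2\lambda)+o(\xi^2)$, so her entropy drops by $2\nu^2\kappa\xi^2+o(\xi^2)$. Hence

$$U_2\ge\Delta_2(P_{\rm u})-\Delta_2(P_\xi)=(b^4-2\nu^2\kappa)\xi^2+o(\xi^2),$$

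which is positive for small $\xi$ by (15). The last claim follows from (11). ∎

## VII. Conclusion

For a binary input, a classical receiver and an eavesdropper of rank-one type, correlated noise does not improve the uniform-input bound. Any gain over single-use preprocessing must leave correlations in Eve's average state. When her two states differ, forbidding these correlations through a stealth requirement gives a single-letter capacity. Correlated noise can help on its own once Bob is quantum or the input has at least three symbols. For pure states against erasure, with positive single-use private information, it helps exactly when $\varepsilon<c^2$.

We do not know whether Theorem II.4 holds for every pair of output states. If it does, the results of Sections III–IV extend to all finite-dimensional eavesdroppers with the same proofs. The private capacity of the hybrid binary channel without stealth, and the value of $C$ in cases (b) and (c) of Theorem V.4, are not determined here.
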